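# A Sharp Order–Accuracy Law for Continuous Distributed Interval Observers of Strongly Detectable LTI Systems under False Data Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory and communication an interval observer needs in order to compete with exact set-membership estimation on every measurement record. The plant is linear time-invariant (LTI), with $n\ge2$ states, bounded noise, and an unbounded attack on its actuators and sensors. It is monitored by $N$ agents over a strongly connected graph of diameter $\Delta$. An observer is *$\varepsilon$-tight* if its state and input intervals always contain the exact ones and lie inside those obtained by relaxing each model constraint by $\varepsilon$. The *order* of an agent counts the real numbers that it stores and receives in one step, which must depend continuously on the measurements.

For every collectively strongly detectable plant, we construct an $\varepsilon$-tight observer of order $O\big((N/\varepsilon)^{(n-1)/(n+1)}+N\Delta\big)$, with a constant polynomial in the dimensions and the detectability constants. Conversely, for each $n$ and $N$, one fixed plant forces order $\Omega\big((N/\varepsilon)^{(n-1)/(n+1)}\big)$ at every agent once $\varepsilon$ is small. The optimal worst-case exponent is therefore below one in every dimension. By comparison, there are plants on which pure sliding windows need $\Omega(1/\varepsilon)$ steps, and plants on which explicit polytopic enclosures need $\Omega(\varepsilon^{-(n-1)/2})$ facets.

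## I. Introduction

Power grids and other cyber-physical systems are monitored by networks of sensors whose readings an attacker may corrupt. Safety decisions in such systems call for guaranteed bounds on the state and on the attack. The bounds should also be tight, since excess width restricts operation and hides attacks.

Under bounded noise, the best guaranteed estimate is the set of all states consistent with the data [3], [4], [5]. It can be propagated exactly [6], but its description may grow without limit. Practical designs therefore fix the complexity in advance. Examples are bounded-complexity $\ell^\infty$ filters [7], fixed-order input and state observers [8], reduced constrained zonotopes [9], and filters that reprocess a finite window [10], [11].

In the networked setting, Khajenejad, Brown and Martínez [1] gave a fixed-order interval observer that tolerates arbitrary false data injection. It rests on a local rank condition and a detectability condition over neighborhoods, and was extended to nonlinear plants in [2]. Boundedness of distributed set-membership filters is studied in [12].

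The guarantees for these designs concern correctness, boundedness, or the largest error over all records. They do not say how close the estimate is to the exact set on the record actually observed. The work [1] names the two difficulties: optimal observers become more complex with time, and repeated enclosure by simple sets causes the wrapping effect. This leaves a quantitative question. *What order is necessary and sufficient to stay within $\varepsilon$ of the exact estimator, on every record and for all time?*

*Contributions.* We answer this question, in the worst case over collectively strongly detectable plants, for continuous observers on strongly connected graphs. Put

$$\alpha=\frac{n-1}{n+1},\qquad \Lambda=\Big(\frac N\varepsilon\Big)^{\alpha}.$$

1. Order $O(\Lambda+N\Delta)$ per agent suffices, with no local rank or neighborhood condition (Theorem 1).
2. On a plant that satisfies all the assumptions of [1] and does not depend on $\varepsilon$, every agent needs order $\Omega(\Lambda)$ as soon as $\Lambda$ dominates $N\Delta$ (Theorem 2). The exponent is thus sharp in both $N$ and $\varepsilon$.
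3. Pure sliding windows and explicit polytopic enclosures both have strictly larger worst-case exponents (Section V).

The observer keeps $O(L)$ steps of raw data and summarizes everything older by a polytope. It builds this polytope only after seeing the data that follow it. As a result, a relative enclosure error $\theta$ costs only $O(\theta/L)$ in the model equations, and the costs of successive enclosures do not add up. The order is about $NL+(\varepsilon L)^{-(n-1)/2}$, and minimizing over $L$ gives $\Lambda$.

Several ingredients come from earlier work. A window started from an enclosure of an earlier estimate appears in [10], [11], and smoothed summaries of the past are used in moving-horizon estimation [13]. The polytope is Dudley's [14], and the slowly varying convex combination in Lemma 2 is a standard cutoff device. The lower bound uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [15], together with Perron's badly approximable vectors [16]. To our knowledge, the exponent $\alpha$ and the matching bounds are new.

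## II. Preliminaries

*Notation.* We write $\|\cdot\|$ for the maximum norm, $\mathbb B$ for its closed unit ball in any dimension, and $|\cdot|$ for the Euclidean norm. Diameters of sets are measured in $\|\cdot\|$. The smallest closed interval (box) containing a set $Z$ is $\operatorname{hull}Z$; its endpoints may be infinite. A *convex body* is a compact convex set with nonempty interior, and convex bodies carry the Hausdorff metric. The entrywise fractional part is $\operatorname{frac}(\cdot)$.

**Proposition 1** (John [17]). *A convex body $K\subset\mathbb R^n$ contains a unique ellipsoid of maximal volume. Its dilation by the factor $n$ about its center contains $K$.*

**Proposition 2** (Borsuk–Ulam [18]). *If $q<M$, every continuous map from the boundary of a cube in $\mathbb R^M$ to $\mathbb R^q$ takes the same value at two points that are opposite with respect to the center.*

*Graph-theoretic Notions.* Throughout, $\mathcal G$ is a strongly connected directed graph on $\mathcal V=\{1,\dots,N\}$. The length of a shortest path from $j$ to $i$ is $\ell(j,i)$, and $\Delta=\max\{1,\max_{i,j}\ell(j,i)\}$. The case $N=1$ is centralized estimation.

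## III. Problem Formulation

***System Assumptions.*** We use the model of [1]:

$$\mathcal P:\quad x_{k+1}=Ax_k+Bw_k+Gd_k,\qquad y^j_k=C^jx_k+D^jv^j_k+H^jd_k,\quad j\in\mathcal V. \tag{1}$$

Here $x_k\in\mathbb R^n$ with $n\ge2$, and each $y^j_k$ has at most $m$ entries. The initial state and the noises lie in compact intervals: $x_0\in\mathcal I_x$, $w_k\in\mathcal I_w$ and $v^j_k\in\mathcal I^j_v$. The agents know the model and the graph.

***Unknown Input Signal Assumptions.*** The attack $d_k\in\mathbb R^{n_p}$ is arbitrary. A *record* is any measurement sequence that (1) can generate.

***Communication Assumptions.*** At step $k$, agent $i$ measures $y^i_k$ and sends each out-neighbor one message, computed from $y^i_k$ and its memory. It then computes its output and its next memory from its memory, $y^i_k$, and the messages received. All these maps are deterministic and may depend on $k$.

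Consequently, $y^j_t$ can influence the output of agent $i$ at time $k$ only if $t\le k-\max\{\ell(j,i)-1,0\}$. We then call $y^j_t$ *available at $(i,k)$*.

**Definition 1** (Order and Continuity). The *load* $\zeta^i_k$ consists of the memory of agent $i$ at the start of step $k$ and all messages that it receives during that step. Agent $i$ has *order* $q$ if $\zeta^i_k\in\mathbb R^q$ for all $k$. The observer is *continuous* if each $\zeta^i_k$ is a continuous function of the record up to time $k$.

Continuity prevents packing many numbers into the digits of one. Linear observers are continuous, and so are interval observers that combine estimates by maxima and minima. Workspace used within a step is not counted.

A *path on $[a,b]$* is a sequence $(x_a,d_a,\dots,x_{b-1},d_{b-1},x_b)$. Given a record and $\eta\ge0$, the path is *$\eta$-consistent* if, for $a\le t<b$ and all $j\in\mathcal V$,

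$$x_{t+1}-Ax_t-Gd_t\in B\mathcal I_w+\eta\mathbb B, \tag{2a}$$

$$y^j_t-C^jx_t-H^jd_t\in D^j\mathcal I^j_v+\eta\mathbb B. \tag{2b}$$

It is *$\eta$-consistent at $(i,k)$* if (2b) is imposed only for the measurements available at $(i,k)$.

Fix a reporting lag $\tau\ge0$. Let $Z^i_k(\eta)$ be the set of vectors

$$z=(x_t,d_t)_{\max\{0,k-\tau\}\le t\le k}$$

taken from paths on $[0,k+1]$ that start in $\mathcal I_x+\eta\mathbb B$ and are $\eta$-consistent at $(i,k)$. Let $X^i_k(\eta)$ be its projection onto $x_k$. The set $Z^i_k(0)$ is the exact estimate. No correct algorithm at agent $i$ can exclude any of its points, whatever its memory and message size.

**Definition 2** (Tight State and Input Framers). An observer is *$\varepsilon$-tight* if, for every record and all $i,k$, its framers satisfy

$$\operatorname{hull}Z^i_k(0)\subseteq[\underline z^i_k,\overline z^i_k]\subseteq\operatorname{hull}Z^i_k(\varepsilon).$$

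One might instead ask for widths within a constant factor of the exact widths. Corollary 1 shows that this is impossible in general at any finite order. For reachable plants with nondegenerate noise, the relaxation in Definition 2 amounts to inflating the noise bounds.

**Proposition 3.** *Suppose that $(A,[B\ \,G])$ is reachable, each $D^j$ has full row rank, and the intervals $\mathcal I_x,\mathcal I_w,\mathcal I_v^j$ have nonempty interior. Let $X^i_k[\rho]$ be the exact set for $x_k$ when these intervals are dilated by $\rho$ about their centers. There is $c>0$, independent of $k$, $\varepsilon$ and the record, such that*

$$X^i_k[1+\varepsilon/c]\subseteq X^i_k(\varepsilon)\subseteq X^i_k[1+c\varepsilon].$$

*Proof.* See Appendix A. ∎

**Problem 1.** Find the least order of a continuous $\varepsilon$-tight observer, in the worst case over plants with given dimensions and detectability constants, and construct an observer that attains it up to a constant factor.

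## IV. Proposed Distributed Interval Observer

### A. Distributed Input and State Framer

We need one assumption, which concerns all the sensors together.

**Assumption 1.** There are $\kappa\ge\operatorname{diam}(\mathcal I_x+\mathbb B)$ and an integer $\nu\ge0$ such that any two paths on an interval $[a,b]$ that are $1$-consistent with the same record satisfy

$$\|x_t-x'_t\|\le\kappa\,(1+\|x_a-x'_a\|),\qquad a\le t\le b-\nu.$$

Adding agents preserves $\kappa$ and $\nu$. The plant is *collectively strongly detectable* [19] if, for $w=0$, $v^j=0$ and arbitrary $x_0$ and $d$, the condition $y^j\equiv0$ for all $j$ implies $x_k\to0$.

**Proposition 4.** *Every collectively strongly detectable plant satisfies Assumption 1 with $\nu=n$. This includes every plant that satisfies Assumptions 1 and 2 of [1].*

*Proof.* See Appendix B. ∎

The observer compresses sets with the following continuous version of Dudley's construction [14]. Put $F(1)=2n$, and $F(\theta)=2n(25n^2/\theta)^{(n-1)/2}$ for $0<\theta<1$.

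**Lemma 1** (Polytopic Reduction). *For each $\theta\in(0,1]$, one can assign to every convex body $K\subset\mathbb R^n$ a polytope $P\supseteq K$ and a point $c\in K$ such that*

$$(1-\theta)P+\theta c\subseteq K,\qquad \|x-c\|\le2\operatorname{diam}K\quad\text{for all }x\in P. \tag{3}$$

*The polytope is given by a fixed number, at most $F(\theta)$, of inequalities. Their normals are nonzero and their coefficients depend continuously on $K$. For $\theta=1$ it is $\operatorname{hull}K$.*

*Proof.* See Appendix C. ∎

Fix $\varepsilon\in(0,1]$, $\theta\in(0,1]$ and an integer

$$L\ge\max\{10\kappa^3\theta/\varepsilon,\ \nu,\ \tau,\ \Delta\}. \tag{4}$$

Set $\eta=\varepsilon/2$, $t_b=bL$ and $P_0=\mathcal I_x+\eta\mathbb B$. At time $k$, with $b=\max\{0,\lfloor k/L\rfloor-3\}$, agent $i$ performs four steps.

***i) Network Update:*** The measurements of each agent $j$ advance one hop per step along a fixed shortest-path tree rooted at $j$. Agent $i$ thus obtains each measurement exactly once, at the moment it becomes available, and stores it.

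***ii) Delayed Smoothing:*** If $b\ge1$ and $k=t_{b+3}$, the agent forms

$$K_b=\{x_{t_b}:\ \text{the path is on }[t_{b-1},t_{b+2}],\text{ is }\eta\text{-consistent, and starts in }P_{b-1}\}. \tag{5}$$

All the measurements needed are available, because $L\ge\Delta$.

***iii) Reduction:*** At the same times, the agent replaces $P_{b-1}$ by the polytope $P_b$ that Lemma 1 assigns to $K_b$. It discards the measurements taken before $t_b$.

***iv) State and Input Estimation:*** Let $\hat Z^i_k$ be the set of vectors $z$ taken from paths on $[t_b,k+1]$ that start in $P_b$ and are $\eta$-consistent at $(i,k)$. The agent outputs $\operatorname{hull}\hat Z^i_k$. Each endpoint is the value of a linear program.

### B. Tightness and Order

**Theorem 1** (Tight Distributed Observer Design). *Under Assumption 1 and (4), steps i)–iv) define a continuous observer such that, for every record and all $i,k$,*

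$$Z^i_k(0)\subseteq\hat Z^i_k\subseteq Z^i_k(\varepsilon). \tag{6}$$

*In particular, the observer is $\varepsilon$-tight. Each agent has order at most $(4L+1)Nm+(n+1)F(\theta)$. For $\theta=\min\{1,25n^2(\varepsilon/N)^{2/(n+1)}\}$ and the least $L$ satisfying (4), the order is at most*

$$1003\,n^2\kappa^3m\,\Big(\frac N\varepsilon\Big)^{\frac{n-1}{n+1}}+5Nm\max\{\nu,\tau,\Delta\}. \tag{7}$$

The proof rests on two lemmas. The first shows that the error of one reduction can be absorbed within one block. Let $R_t$ be the set of final states of $\varepsilon$-consistent paths on $[0,t]$ that start in $\mathcal I_x+\varepsilon\mathbb B$.

**Lemma 2** (Absorbing the Wrapping Error). *For every record the following hold.*

*(a) For $b\ge1$, the set $K_b$ is a convex body, $K_b\subseteq R_{t_b}$, and $\operatorname{diam}K_b\le2\kappa^2$. The true state at time $t_b$ is an interior point of $K_b$.*

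*(b) For $b\ge0$, every $\eta$-consistent path on $[t_b,t_{b+2}]$ that starts in $P_b$ has $x_{t_{b+1}}\in R_{t_{b+1}}$.*

*Proof.* Statement (b) is immediate for $b=0$, and the true initial state is interior to $P_0$. Let $b\ge1$ and assume the statements for smaller indices.

(a) The set $K_b$ is a projection of a polyhedron, so it is closed and convex. The true path is $0$-consistent and passes through $P_{b-1}$ at time $t_{b-1}$. It remains $\eta$-consistent if its state at $t_b$ alone is perturbed slightly. Hence that state is interior to $K_b$.

Statement (b) for $b-1$ gives $K_b\subseteq R_{t_b}$. Every point of $K_b$ therefore has an $\varepsilon$-consistent past and, by (5), an $\eta$-consistent future up to $t_{b+2}\ge t_b+\nu$. Applying Assumption 1 to two such concatenated paths gives $\operatorname{diam}K_b\le\kappa(1+\kappa)\le2\kappa^2$.

(b) Let $(x_t,d_t)$ be the given path, and let $c\in K_b$ be the point in (3). By (5), some $\eta$-consistent path $(x^c_t,d^c_t)$ on $[t_b,t_{b+2}]$ starts at $c$. This is the purpose of delaying the reduction. By (3), Assumption 1 and $L\ge\nu$,

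$$\|x_t-x^c_t\|\le\kappa(1+4\kappa^2)\le5\kappa^3,\qquad t_b\le t\le t_{b+1}.$$

For these $t$, put $\theta_t=\theta\,(t_{b+1}-t)/L$ and

$$(\tilde x_t,\tilde d_t)=(1-\theta_t)(x_t,d_t)+\theta_t(x^c_t,d^c_t).$$

By convexity, the new path satisfies (2b) with slack $\eta$. For $t_b\le t<t_{b+1}$, its state residual is

$$\begin{aligned}\tilde x_{t+1}-A\tilde x_t-G\tilde d_t={}&(1-\theta_t)(x_{t+1}-Ax_t-Gd_t)+\theta_t(x^c_{t+1}-Ax^c_t-Gd^c_t)\\&+\frac\theta L\,(x_{t+1}-x^c_{t+1}).\end{aligned}$$

The first line on the right lies in $B\mathcal I_w+\eta\mathbb B$. The last term has norm at most $5\kappa^3\theta/L\le\varepsilon/2$, by (4). So the new path is $\varepsilon$-consistent on $[t_b,t_{b+1}]$.

By (3) it starts in $K_b\subseteq R_{t_b}$. Since $\theta_{t_{b+1}}=0$, it ends at $x_{t_{b+1}}$. Hence $x_{t_{b+1}}\in R_{t_{b+1}}$. ∎

**Lemma 3** (Continuity). *The coefficients of each $P_b$ depend continuously on the record.*

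*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* By Lemma 2(a), every reduction is well defined. If $b=0$, then (6) is immediate, so let $b\ge1$. Then $k\ge t_{b+3}$, and all measurements taken before $t_{b+2}$ are available at $(i,k)$.

Take a path that defines a point of $Z^i_k(0)$. By (5) and induction, its state at $t_a$ lies in $K_a\subseteq P_a$ for $a=1,\dots,b$. This gives the first inclusion in (6).

Now take a path that defines a point $z\in\hat Z^i_k$. Its restriction to $[t_b,t_{b+2}]$ is $\eta$-consistent. By Lemma 2(b), we can replace its part before $t_{b+1}$ by an $\varepsilon$-consistent path from $\mathcal I_x+\varepsilon\mathbb B$. Since $k-\tau\ge t_{b+1}$, this leaves $z$ unchanged. This gives the second inclusion.

The load at step $k$ consists of one polytope and of measurements taken in $[k-4L,k]$, each appearing once. Their positions in the load are determined by $k$. This gives the general bound on the order, and Lemma 3 gives continuity.

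Finally, take the stated $\theta$ and $L$. Whether $\theta<1$ or $\theta=1$, we have $F(\theta)\le2n\Lambda$ and $N\theta/\varepsilon\le25n^2\Lambda$. Also $4L+1\le40\kappa^3\theta/\varepsilon+5\max\{\nu,\tau,\Delta\}$. Together with $2n(n+1)\le3n^2$, these inequalities give (7). ∎

**Remark 1.** With $\theta=1$, the observer stores only a box in the original coordinates and recent data, and it solves only linear programs. It is then $\varepsilon$-tight with order $O\big(Nm(\kappa^3/\varepsilon+\nu+\tau+\Delta)+n^2\big)$. For $\theta<1$, the reduction requires a John ellipsoid and Euclidean projections. We treat these as exact operations and make no claim about their cost.

**Remark 2.** By (6) and Assumption 1, the reported framers for $x_t$ with $t\le k-\Delta-\nu$ have width at most $2\kappa^2$. The polyhedra $Z^i_k(0)$ and $Z^i_k(\varepsilon)$ have the same recession cone. Thus any framer is finite exactly when the corresponding exact bound is finite.

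### C. Optimality of the Order

**Theorem 2** (Matching Lower Bound). *For all $n\ge2$ and $N\ge1$, there is a plant $\mathcal P^*$ of the form (1), with $m=4n+2^n$, that satisfies Assumption 1 with $\kappa=4$ and $\nu=1$ and has the following property. Let $c_n=10^{-5}n^{-4}$, let $\mathcal G$ be any strongly connected graph, and let $\varepsilon\in(0,1]$ satisfy $c_n\Lambda\ge N\Delta$. Then, in every continuous $\varepsilon$-tight observer for $\mathcal P^*$, every agent has order at least*

$$c_n\Big(\frac N\varepsilon\Big)^{\frac{n-1}{n+1}}.$$

*This holds even if tightness is required only for the upper framer of the last entry of the current state.*

For fixed $n$ and $\tau$, Theorems 1 and 2 match in this range of $\varepsilon$, up to a factor independent of $N$, $\varepsilon$ and $\mathcal G$.

We first describe the plant. Let $\mu=n-1$ and $\gamma=(2^{1/n},2^{2/n},\dots,2^{\mu/n})$. Define

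$$Q_t=\operatorname{frac}(tN\gamma),\qquad p^j=\operatorname{frac}(j\gamma),\qquad g_{t,j}=Q_t+p^j\in[0,2)^\mu.$$

The increments $a_t=Q_{t+1}-Q_t$ all lie in the finite set $\mathcal A=\operatorname{frac}(N\gamma)-\{0,1\}^\mu$.

Write $x=(r,s)$ and $d=(d^r,d^s)$ in $\mathbb R^\mu\times\mathbb R$. The plant $\mathcal P^*$ has dynamics $x_{k+1}=x_k+d_k$ and $\mathcal I_x=[-1,1]^n$. Agent $j$ has two sensors, each with its own noise in $[-1,1]$, for each of these quantities:

- each entry of $x$ and each entry of $d^r$;
- $d^s-a^\top r$, for each $a\in\mathcal A$;
- its *private quantity* $s+(p^j)^\top r$.

Since $x$ is measured directly, Assumption 1 holds with $\kappa=4$ and $\nu=1$. Each $H^j$ has full column rank and each agent has attack-free measurements of the whole state, so both assumptions of [1] hold as well.

We use three settings for the pair of sensors that measures a quantity $f$.

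| Setting | Readings | Meaning of (2b) with slack $\varepsilon$ |
|---|---|---|
| idle | $(0,0)$ | $-1-\varepsilon\le f\le1+\varepsilon$ |
| pinned at $\beta$ | $(\beta-1,\beta+1)$ | $\beta-\varepsilon\le f\le\beta+\varepsilon$ |
| capped at $\beta\in[0,1]$ | $(\beta-1,0)$ | $-1-\varepsilon\le f\le\beta+\varepsilon$ |

The idea is that each cap writes one facet into the exact set, while the attack shears the set so that different facets get different slopes. The next two lemmas show that the slopes are well separated and that a facet loses only $O(\varepsilon)$ per step.

**Lemma 4** (Separation). *Let $L\ge1$ and $M=NL$. The $M$ points $g_{t,j}$ with $0\le t<L$ and $j\in\mathcal V$ have pairwise Euclidean distances at least $M^{-1/\mu}/(12n)$.*

*Proof.* See Appendix E. ∎

**Lemma 5** (Persistence of a Facet). *Let $T\ge1$ and $\varepsilon\ge0$. Suppose that agent $i$ has $d^r$ and $d^s-a_t^\top r$ pinned at $0$ at every time $t<T$, and has $r$ pinned at $r^*$ at time $T$. Suppose that the private quantity of agent $j$ is capped at $\beta$ at a time $u<T$, and that this measurement is available at $(i,T)$. Then every $(r_T,s_T)\in X^i_T(\varepsilon)$ satisfies*

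$$s_T\le\beta+(Q_T-g_{u,j})^\top r^*+9nT\varepsilon .$$

*Proof.* Take a path that defines this point. For $t<T$, the pins and (2a) give

$$\|r_{t+1}-r_t\|\le2\varepsilon,\qquad |s_{t+1}-s_t-a_t^\top r_t|\le2\varepsilon.$$

Also $\|r_T-r^*\|\le\varepsilon$, so $\|r_u-r^*\|\le(2T+1)\varepsilon$. Put $\sigma_t=s_t-Q_t^\top r_t$. Then

$$\sigma_{t+1}-\sigma_t=(s_{t+1}-s_t-a_t^\top r_t)-Q_{t+1}^\top(r_{t+1}-r_t)\le2n\varepsilon.$$

The cap gives $\sigma_u+g_{u,j}^\top r_u\le\beta+\varepsilon$. Therefore

$$s_T=\sigma_T+Q_T^\top r_T\le\beta+(Q_T-g_{u,j})^\top r^*+\big[1+2\mu(2T+1)+2nT+\mu\big]\varepsilon.$$

The bracket is at most $9nT$. ∎

*Proof of Theorem 2.* Fix an agent $i$ of order $q$ and an integer $L\ge\Delta$. Put

$$M=NL,\qquad T=2L,\qquad\lambda=\frac1{9\mu},\qquad\delta=\frac{\lambda M^{-2/\mu}}{144n^2}.$$

Let $\Gamma$ be the set of $M$ points in Lemma 4. Then $\lambda|g-g'|^2\ge\delta$ for distinct $g,g'\in\Gamma$.

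*A family of records.* For $h\in[0,\delta]^\Gamma$ and a *probe* $g_*\in\Gamma$, define readings up to time $T$ as follows.

- At each $t<T$, all agents have $d^r$ and $d^s-a_t^\top r$ pinned at $0$.
- At each $t<L$, agent $j$ has its private quantity capped at $\lambda|g|^2+h_g\in[0,1]$, where $g=g_{t,j}$.
- At time $T$, agent $i$ has $r$ pinned at $r^*=2\lambda g_*$.
- All other pairs are idle.

We claim that these readings are generated by the trajectory

$$r_t=r^*,\qquad s_t=h_{g_*}-\lambda|g_*|^2+Q_t^\top r^*,\qquad d_t=(0,a_t^\top r^*). \tag{8}$$

It satisfies the dynamics and all the pins. We have $\|r^*\|\le4\lambda$ and $s_t\in[-4\mu\lambda,5\mu\lambda]$. The numbers $(p^j)^\top r^*$ and $(a_t-a)^\top r^*$, for $a\in\mathcal A$, have modulus at most $4\mu\lambda$. Hence every measured quantity lies in $[-1,1]$, and $x_0\in\mathcal I_x$. Finally, for $g=g_{t,j}\in\Gamma$,

$$s_t+(p^j)^\top r^*=\lambda|g|^2+h_{g_*}-\lambda|g-g_*|^2\le\lambda|g|^2+h_g.$$

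So the caps hold too, which proves the claim.

*Reading one coordinate of $h$.* Since $L\ge\Delta$, all the caps are available at $(i,T)$. Let $s_*=-\lambda|g_*|^2+Q_T^\top r^*$, which does not depend on $h$. Apply (8), and apply Lemma 5 to the cap indexed by $g_*$. An $\varepsilon$-tight upper framer must then satisfy

$$s_*+h_{g_*}\le\overline s^{\,i}_T\le s_*+h_{g_*}+18nL\varepsilon. \tag{9}$$

*Counting dimensions.* The probe enters the record only through $y^i_T$. The load $\zeta^i_T$ is therefore a function of $h$ alone, and this function is continuous.

Suppose that $q<M$. Proposition 2 gives opposite boundary points $h,h'$ of the cube with the same load. In some coordinate $g_*$ they take the values $0$ and $\delta$. With this probe, agent $i$ has the same load and the same current measurement on both records, so it returns the same framer. By (9), $\delta\le18nL\varepsilon$. Since $L=M/N$ and $1+2/\mu=1/\alpha$, this implies

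$$M^{1/\alpha}\,\frac\varepsilon N\ \ge\ \frac{1}{23328\,n^4}. \tag{10}$$

Now choose $L=\lceil c_n\Lambda/N\rceil$. The hypothesis gives $L\ge\Delta$ and $c_n\Lambda\le M\le2c_n\Lambda$. The left side of (10) is then at most $(2c_n)^{1/\alpha}\le2c_n$, which contradicts (10). Hence $q\ge M\ge c_n\Lambda$. ∎

**Corollary 1.** *Consider $\mathcal P^*$ on any strongly connected graph.*

*(a) If $c_n\Lambda\ge N\Delta$, then in any $\varepsilon$-tight observer, continuous or not, the load of each agent needs at least $c_n\Lambda$ bits.*

*(b) Every correct continuous observer of finite order returns, on some record, an interval of positive width for a state entry whose exact interval is a single point.*

*Proof.* (a) For the final choice of $L$ above, $\delta>18nL\varepsilon$. By (9), the $2^M$ vertices of the cube give distinct loads.

(b) Choose $L\ge\Delta$ with $NL>q$. As above, we obtain $h,h'$ with equal loads, $h_{g_*}=0$ and $h'_{g_*}=\delta$. In both records, change the readings of $s$ by agent $i$ at time $T$ to $(s_*+1,0)$. This imposes $s_*\le s_T\le1$, which both trajectories (8) satisfy. On the first record, Lemma 5 with $\varepsilon=0$ shows that the exact interval is $\{s_*\}$. The output is the same on both records, so it contains both $s_*$ and $s_*+\delta$. ∎

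**Remark 3.** The plant $\mathcal P^*$ satisfies the hypotheses of Proposition 3, with $B=0$. For current-state framers and that class of plants, the exponent $\alpha$ in $1/\varepsilon$ is therefore also sharp when accuracy is measured by inflating the noise bounds by $1+\varepsilon$.

Theorem 2 also holds with a scalar attack. Set $d^r\equiv0$ in the model and remove its sensors; the proof is unchanged.

## V. Examples

The observer of Section IV combines a window with a polytope. Two analytical examples show that neither component attains the exponent $\alpha$ by itself.

**Proposition 5** (Sliding Windows). *Suppose that an $\varepsilon$-tight observer for $\mathcal P^*$ computes its framers at time $k$ from $k$ and the measurements taken in $(k-W,k]$ only, where $W\ge1$. Then $W\ge1/(9n\varepsilon)$.*

*Proof.* Use the pins of Lemma 5 with $T=W$ and $r^*=0$. At time $0$, cap the private quantity of agent $i$ at $\beta\in\{0,1\}$. Leave all other pairs idle. The trajectory $r\equiv0$, $s\equiv\beta$ generates this record.

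The two records agree after time $0$, so they give the same $\overline s^{\,i}_T$. For $\beta=1$, correctness gives $\overline s^{\,i}_T\ge1$. For $\beta=0$, Lemma 5 gives $\overline s^{\,i}_T\le9nW\varepsilon$. ∎

The next result concerns set estimates given by explicit linear inequalities in the current state. These include the sets defined by interval observers in transformed or redundant linear coordinates. Its proof uses the self-similarity of the parabola under the tent map, as in [20].

**Proposition 6** (Explicit Polytopes). *For each $n\ge2$, there are a plant with $N=1$ that satisfies Assumption 1 and a record with the following property. If $\varepsilon\in(0,1]$ and $4^k\ge8/\varepsilon$, every polyhedron $P$ with $X^1_k(0)\subseteq P\subseteq X^1_k(\varepsilon)$ needs at least $(64\mu\varepsilon)^{-\mu/2}$ inequalities, where $\mu=n-1$.*

*Proof.* Let $x_{k+1}=d_k$ and $\mathcal I_x=[-1,1]^n$. Measure $x$ with noise in $[-1,1]^n$ and reading $0$. Let $\bar r$ be the mean of the entries of $r$. Further sensors, with noise in $[-3,3]$ and constant readings, impose

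$$r_l-2d^r_l\le0,\qquad r_l+2d^r_l\le2,\qquad d^s-\tfrac14(s+\bar r)\le0.$$

The accompanying lower limits are inactive on $[-1,1]^{2n}$. The zero trajectory generates this record. Define

$$f(r)=\frac1\mu\sum_l r_l(1-r_l),\qquad\psi(u)=\min\{2u,2-2u\},\qquad\varphi(u)=2u-u^2,$$

and note that $\varphi(\psi(u))=4u(1-u)$ for all real $u$.

Let $S=\{(r,s):r\in[0,1]^\mu,\ 0\le s\le f(r)\}$. By this identity, each $(r,s)\in S$ has the admissible predecessor $(\psi(r),f(\psi(r)))\in S$, where $\psi$ acts entrywise. It also has the admissible successor $(\tfrac12,\dots,\tfrac12,0)$. Hence $S\subseteq X^1_k(0)$.

Next, let $(r,s)$ and $(r',s')$ be consecutive states, up to time $k$, of a path defining a point of $X^1_k(\varepsilon)$. Then $r_l\le\psi(r'_l)+3\varepsilon$ and $s'\le\frac14(s+\bar r)+2\varepsilon$. Since $\psi(r'_l)\in[-4,1]$, concavity of $\varphi$ gives $\varphi(r_l)\le4r'_l(1-r'_l)+30\varepsilon$. Therefore

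$$s'-f(r')\le\tfrac14\big(s-f(r)\big)+10\varepsilon.$$

Initially $s-f(r)\le8$. Thus $X^1_k(\varepsilon)\subseteq\{s\le f(r)+15\varepsilon\}$.

Let $r$ run through a grid in $[0,1]^\mu$ of spacing $8\sqrt{\mu\varepsilon}$. This grid has at least $(64\mu\varepsilon)^{-\mu/2}$ points. Each point $(r,f(r)+16\varepsilon)$ violates some inequality of $P$. The midpoint of any two of these points lies in $S\subseteq P$, because

$$\frac{f(r)+f(r')}2=f\Big(\frac{r+r'}2\Big)-\frac{|r-r'|^2}{4\mu}.$$

Hence no two of them violate the same inequality. ∎

The sets $\hat Z^i_k$ avoid this bound because they are stored as projections. For $n=10$, the dimension of the power system example in [1], the worst-case exponent of $1/\varepsilon$ is at least $9/2$ for explicit polytopes and at least $1$ for sliding windows. The optimal exponent is $9/11$.

## VI. Conclusion and Future Work

For collectively strongly detectable LTI plants under arbitrary false data injection, monitored over strongly connected graphs, the worst-case order of a continuous $\varepsilon$-tight interval observer is $\Theta\big((N/\varepsilon)^{(n-1)/(n+1)}\big)$ per agent. This holds for fixed dimensions, lag and detectability constants that are large enough to include $\mathcal P^*$, and for $\varepsilon$ small relative to the network. Delaying each set reduction attains this order.

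The lower bound uses one particular plant and records in which the noise reaches its limits. Other plants may need much less. It remains open to determine the exponent of a given plant, the worst-case exponent without attacks, and the optimal order when the term $N\Delta$ dominates.

## Appendix

### A. Proof of Proposition 3

The first inclusion holds because the intervals are bounded. For the second, take a path that defines a point of $X^i_k(\varepsilon)$. Write

$$x_{t+1}=Ax_t+Bw_t+Gd_t+e_t,\qquad w_t\in\mathcal I_w,\quad\|e_t\|\le\varepsilon.$$

For each $t<k$, put $a=\max\{0,t+1-n\}$. Choose a solution of $\xi_{u+1}=A\xi_u+B\omega_u+G\chi_u$ on $[a,t+1]$, of size $O(\varepsilon)$, with $\xi_{t+1}=e_t$ and with $\xi_a=0$ if $a>0$. For $a>0$, reachability provides such a solution. For $a=0$, solve backwards, using that reachability makes $[A\ \,B\ \,G]$ surjective.

Add $(\xi_u,\omega_u,\chi_u)$ to $(x_u,w_u,d_u)$ for $a\le u\le t$. This removes $e_t$ and leaves $x_k$ unchanged. Remove $e_k$ by redefining $x_{k+1}$.

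Each time is affected by at most $n$ corrections. So $x_0$, the process noise and the output residuals change by $O(\varepsilon)$. Right inverses of the $D^j$ turn the excess output residuals into $O(\varepsilon)$ changes of the sensor noise. Since the intervals have nonempty interior, a dilation by $1+c\varepsilon$ covers all these changes. ∎

### B. Proof of Proposition 4

The argument is the one behind delayed unknown-input observers [21]. Let $C$ and $H$ stack the $C^j$ and $H^j$. Define $V_0=\mathbb R^n$ and

$$V_{l+1}=\{x:\ Cx+Hd=0\text{ and }Ax+Gd\in V_l\text{ for some }d\}.$$

These subspaces decrease, and $V_n=V_{n+1}$. Each $x\in V_n$ thus has a successor in $V_n$ with zero output.

This successor is unique. Otherwise $0$ would have a nonzero successor in $V_n$. Adding multiples of it at every step would produce a zero-output trajectory that does not tend to zero.

The successor is therefore $\Phi x$ for a linear map $\Phi$ on $V_n$, which is Schur stable by strong detectability. Extend $\Phi$ by zero on a complement of $V_n$.

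On paths on $[t,t+n+1]$, the linear expression $x_{t+1}-\Phi x_t$ vanishes whenever all the residuals $x_{u+1}-Ax_u-Gd_u$ and $Cx_u+Hd_u$ vanish. It is therefore a fixed linear function of these residuals. For the difference of two $1$-consistent paths on $[a,b]$, the residuals are uniformly bounded. So the state difference obeys a stable recursion with bounded input up to time $b-n$. This gives Assumption 1 for large enough $\kappa$.

Finally, under the assumptions of [1], Appendix B of that paper shows that a noise-free trajectory with zero outputs satisfies $x_{k+1}=\mathtt A^jx_k$ for each agent's observer matrix $\mathtt A^j$, whatever the gains. For each state entry, its Assumption 2 supplies such a matrix whose corresponding row has $1$-norm less than one. Hence $\|x_k\|\to0$. ∎

### C. Proof of Lemma 1

For $\theta=1$, take $P=\operatorname{hull}K$ and any $c\in K$. Now let $\theta<1$.

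Write the John ellipsoid of $K$ as $c+SE$, where $E$ is the Euclidean unit ball and $S$ is symmetric positive definite. The pair $(c,S)$ is continuous in $K$. Indeed, if $K_l\to K$, any slightly shrunken copy of this ellipsoid eventually lies in $K_l$. So every limit of the John ellipsoids of the $K_l$ has maximal volume in $K$, and uniqueness applies.

Put $K'=S^{-1}(K-c)$, so that $E\subseteq K'\subseteq nE$. Let $\pi$ be the Euclidean projection onto $K'$. Set $h=\sqrt{\theta/2}$, and fix a maximal $h$-separated subset $U$ of the sphere of radius $n+1$. The open balls of radius $h/2$ about the points of $U$ are disjoint and lie in a spherical shell of thickness $h$. Comparing volumes gives

$$\#U\le2n\Big(\frac{2n+3}h\Big)^{n-1}\le F(\theta).$$

Define

$$P'=\{x:\ (u-\pi(u))^\top(x-\pi(u))\le0\ \text{ for all }u\in U\}.$$

Then $K'\subseteq P'$. The normals are nonzero, and the coefficients are continuous in $K'$.

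Let $x\in P'\setminus K'$, $a=\pi(x)$ and $e=(x-a)/|x-a|$. The ray from $a$ in the direction $e$ meets the sphere at a point $u'$ with $\pi(u')=a$. Choose $u\in U$ with $|u-u'|\le h$, and put $b=\pi(u)$ and $e'=(u-b)/|u-b|$.

Both $\pi$ and $I-\pi$ are nonexpansive. The vectors $u-b$ and $u'-a$ have length at least one, and normalization is nonexpansive on such vectors. Hence $|a-b|\le h$ and $|e-e'|\le h$. Moreover, $e^\top(a-b)\ge0$. It follows that

$$0\ge e'^\top(x-b)=|x-a|\,e'^\top e+(e'-e)^\top(a-b)+e^\top(a-b)\ge\tfrac12|x-a|-h^2.$$

So $|x-a|\le\theta$, and $P'\subseteq K'+\theta E\subseteq(1+\theta)K'$.

The polytope $P=c+SP'$ therefore satisfies $K\subseteq P\subseteq c+(1+\theta)(K-c)$. Since $(1-\theta)(1+\theta)\le1$ and $1+\theta\le2$, this gives (3). ∎

### D. Proof of Lemma 3

The polytope $P_0$ is constant. Assume the claim for $P_{b-1}$, and let records $y_l$ converge to a record $y$. By Lemma 1, it suffices to show that $K_b(y_l)\to K_b(y)$.

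Let $\pi^0$ be a true path for $y$, restricted to $[t_{b-1},t_{b+2}]$. Its residuals are interior to the sets in (2), because $\eta>0$. Its first state is interior to $P_{b-1}(y)$, by Lemma 2(a) or, for $b=1$, by the definition of $P_0$. So it satisfies all the constraints of (5) strictly.

Let $\pi$ be any path admitted in (5) for $y$. For $0<\rho\le1$, the path $(1-\rho)\pi+\rho\pi^0$ also satisfies the constraints strictly. It is therefore admitted for $y_l$ when $l$ is large. Hence every point of $K_b(y)$ is a limit of points of $K_b(y_l)$.

Conversely, take $\xi_l\in K_b(y_l)$, and let $\xi'_l\in P_{b-1}(y_l)$ be the first state of a path that defines it. The sets $K_b(y_l)$ and $P_{b-1}(y_l)$ have uniformly bounded diameters, and for large $l$ they contain the corresponding states of $\pi^0$. So both sequences are bounded.

The triples consisting of measurement data, $x_{t_{b-1}}$ and $x_{t_b}$ for which (2) has a solution on $[t_{b-1},t_{b+2}]$ form a projection of a polyhedron, hence a closed set. By the induction hypothesis, limit points of $\xi'_l$ lie in $P_{b-1}(y)$. Thus every limit point of $\xi_l$ lies in $K_b(y)$. The two properties together give Hausdorff convergence. ∎

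### E. Proof of Lemma 4

Modulo $\mathbb Z^\mu$, we have $g_{t,j}\equiv(tN+j)\gamma$. It therefore suffices to show that, for every integer $J\ge1$, the distance $\rho$ from $J\gamma$ to $\mathbb Z^\mu$ in the maximum norm is at least $J^{-1/\mu}/(12n)$. We follow Perron's argument [16].

Let $\vartheta=2^{1/n}$. For $0\le l\le\mu$, let $z_l$ be an integer nearest to $J\vartheta^l$, so that $z_0=J$ and $\rho\le\frac12$. Since $X^n-2$ is irreducible, $\sum_lz_l\vartheta^{\mu-l}$ is a nonzero algebraic integer. Its conjugates, indexed by the $n$th roots of unity $\omega$, are

$$\sum_{l=0}^\mu z_l(\omega\vartheta)^{\mu-l}=J\vartheta^\mu\sum_{l=0}^\mu\omega^{\mu-l}+\text{(a term of modulus at most }2n\rho).$$

For $\omega\ne1$ the sum on the right vanishes. For $\omega=1$ the whole expression has modulus at most $3nJ$. The product of the conjugates is a nonzero integer, so $1\le3nJ(2n\rho)^\mu$. The claim follows because $(3n)^{1/\mu}\le6$ for $n\ge2$. ∎
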